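\documentclass[preprint,amsmath,amssymb,aps,physrev]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\Red}{\operatorname{Red}}
\newcommand{\Un}{\operatorname{Un}}
\newcommand{\RB}{\operatorname{Red}^{\mathrm{B}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Information Decomposition Beyond the Antichain Lattice:
No Additive, Subsystem-Consistent Intersections or Unions for Four Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Partial Information Decomposition (PID) treats the information that a source
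carries about a target as a set, so that redundancy is the size of an
intersection. This picture meets contradictions for three or more sources, and
it has been proposed that another structure should replace its antichain
lattice. We study all replacements in which pieces of information form a
partially ordered set with a strictly increasing size. Variables are finite, and
the redundancy of two sources is required to depend only on their joint
distribution with the target.
First, we show that subspaces escape the known XOR counterexamples. They realize
an additive two-source redundancy on all three-source systems, and also on all
linear systems.
Second, as our main result, we prove that no replacement works for four sources.
A redundancy that is additive over independent systems cannot always be the size
of an intersection, and an additive union information cannot always be the size
of a union. We assume no summation rule, no distributive or modular law, no
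continuity, and no sign for synergy.
Finally, for additive measures that respect the Blackwell order, we determine
which atoms of the $N$-source lattice can be nonnegative on all systems, when the
measure need only be defined on as many arguments as the atom involves. They are
the $2^N-1$ atoms whose labels consist of single sources and the $\binom N2$
pairwise synergies.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Shannon's mutual information~\cite{shannon} says how much a source knows about a
target. It does not say whether two sources know the same thing. Partial
Information Decomposition (PID), due to Williams and Beer~\cite{wb}, answers this
question by analogy with sets. Each group of sources covers a region, redundancy
is the size of an intersection of regions, and the cells of the resulting diagram,
called atoms, are indexed by a lattice of antichains. The framework is now used
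for neural, genetic, and artificial networks; see~\cite{liardi} for a survey.

The analogy breaks down at three sources. Rauh \emph{et al.}~\cite{rauh14} showed,
using three bits related by an exclusive OR (XOR), that nonnegative atoms can add
up to more than the total information. The argument needs only that independent
sources share nothing about a copy of themselves~\cite{matthias}. Lyu, Clark, and
Raviv~\cite{lcr,lcr26} used further XOR systems to argue that no function of the
antichain atoms recovers the total. They concluded that one must either find a
new structure that generalizes the lattice, or give up some of the atoms. They
also asked for a multivariate redundancy with the standard properties, among them
additivity over independent systems. In a related direction,
Kolchinsky~\cite{kol22} proposed to keep intersections and unions but to drop the
inclusion--exclusion principle.

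This leaves two questions. Is there \emph{any} structure in which an additive
redundancy is the size of an intersection? If there is none, which atoms can be
kept? Throughout, we require subsystem consistency in its weakest form: the
redundancy of two sources does not depend on which other sources are present.

We give three results.
\textit{(i)} The XOR counterexamples do not settle the first question. When sets
are replaced by subspaces, an additive two-source redundancy is realized on every
three-source system, and the same holds on linear systems of any size.
\textit{(ii)} The answer is nevertheless negative. Our main result
(Theorem~\ref{thm:main}) states that for every additive redundancy there is a
four-source system on which it is not the size of an intersection in any partially
ordered set with a strictly increasing size. The same holds for unions. We also
show, with eleven sources, that structures obeying the two-set
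inclusion--exclusion inequality fail without additivity, by a fixed fraction of
the target entropy.
\textit{(iii)} We answer the second question for additive measures that respect
the Blackwell order. Only the pure redundancies, the unique informations, and the
pairwise synergies can be nonnegative on all systems. Each of these is nonnegative
for some measure defined on as many arguments as that atom involves.

Section~\ref{sec:framework} sets up the framework, and
Section~\ref{sec:three} gives the subspace representations.
Section~\ref{sec:limits} proves the impossibility results, and
Section~\ref{sec:atoms} classifies the atoms. Section~\ref{sec:compare} compares
the results with earlier ones, and Section~\ref{sec:discussion} concludes.

\section{Information Decomposition Framework}\label{sec:framework}

All random variables have finite alphabets, and information is measured in bits
unless stated otherwise. A \emph{system} consists of sources
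$\bS=\{S_1,\dots,S_N\}$ and a target $T$. A \emph{group} is a nonempty subset
$\bA\subseteq\bS$, which we also regard as a joint variable.

In PID, a redundancy $\Red(\alpha\to T)$ is assigned to every nonempty family
$\alpha$ of groups. The \emph{Williams--Beer axioms}~\cite{wb} require that it
equal $I(\bA;T)$ when $\alpha=\{\bA\}$, that it not increase when a group is
added, and that it be unchanged when the added group contains a member of
$\alpha$. For antichains, write $\beta\preceq\alpha$ if every member of $\alpha$
contains a member of $\beta$. The atoms $\Pi(\beta)$ are defined by
\begin{equation}\label{eq:sum}
\Red(\alpha\to T)=\sum_{\beta\preceq\alpha}\Pi(\beta).
\end{equation}

Our main result concerns only the two-source part of such a measure. A
\emph{two-source redundancy} is any real function $\Red(S_1,S_2\to T)$ of the
joint distribution of $(S_1,S_2,T)$ that is unchanged when the values of a
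variable are relabeled. Subsystem consistency is built into this definition. We
use two standard properties~\cite{rauh23,ince,lcr}.

\begin{property}[Additivity]\label{prop:add}
If $(S_1,S_2,T)$ and $(\bar S_1,\bar S_2,\bar T)$ are independent, then
\[
\Red\bigl((S_1,\bar S_1),(S_2,\bar S_2)\to(T,\bar T)\bigr)
=\Red(S_1,S_2\to T)+\Red(\bar S_1,\bar S_2\to\bar T).
\]
Additivity for more than two arguments is defined in the same way.
\end{property}

\begin{property}[Independent Identity]\label{prop:iid}
$\Red(S_1,S_2\to(S_1,S_2))=0$ whenever $S_1$ and $S_2$ are independent.
\end{property}

We now discard the antichains and the rule~\eqref{eq:sum}. What remains is the
idea that information comes in pieces, that one piece can contain another, and
that a proper part is smaller than the whole.

\begin{definition}[Representation]\label{def:rep}
A representation of $(\bS,T)$ consists of a partially ordered set $\cL$ of pieces,
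a size $v:\cL\to\mathbb R$ with $v(x)<v(y)$ whenever $x<y$, and a piece $V(\bA)$
for each group, such that
\[
v(V(\bA))=I(\bA;T),\qquad V(\bA)\le V(\bB)\ \text{ for }\bA\subseteq\bB .
\]
\end{definition}

\begin{definition}[Intersections and Unions]\label{def:realize}
A representation realizes $\Red$ \emph{by intersections} if, for all $i\ne j$, the
pieces $V(S_i)$ and $V(S_j)$ have a greatest lower bound and
\[
v\bigl(V(S_i)\wedge V(S_j)\bigr)=\Red(S_i,S_j\to T).
\]
It realizes $\Red$ \emph{by unions} if, for all $i\neq j$, they have a least upper
bound and
\[
v\bigl(V(S_i)\vee V(S_j)\bigr)=I(S_i;T)+I(S_j;T)-\Red(S_i,S_j\to T).
\]
\end{definition}

The second formula is only notation. Any two-source union information can be
written in this form, and it is additive exactly when the corresponding $\Red$ is.
The set $\cL$ and the size $v$ may depend on the whole system in any way. The
definitions cover the following cases, among others.
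\begin{itemize}
\item A PID with nonnegative atoms, on the antichain lattice or any other index
set. Pieces are sets of nonzero atoms, and $v$ is their sum, with arbitrary
positive weights if desired.
\item Atoms that overlap, so that the whole is less than the sum of its parts. If
the total is any increasing submodular function $v$ of the set of atoms, the
pieces are the sets to which no atom can be added without increasing $v$.
\item Subspaces measured by dimension, subgroups measured by the logarithm of
their order, and partitions measured by entropy.
\end{itemize}

Every representation respects Markov chains:
\begin{equation}\label{eq:markov}
I(S_i;T|S_j)=0\quad\Longrightarrow\quad V(S_i)\le V(S_j).
\end{equation}
Indeed, $V(S_j)$ then has the same size as the piece $V(\{S_i,S_j\})$ that
contains it. The two are therefore equal, and the latter contains $V(S_i)$.

\section{Three Sources and Linear Systems: A Representation by Subspaces}
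\label{sec:three}

We first show that the framework is wide enough to remove the known obstructions.
Let $\Un(X\backslash Y)$ be the minimum of $I(X;T|Y)$ over all joint distributions
with the given marginals of $(X,T)$ and $(Y,T)$. The BROJA
redundancy~\cite{broja} is
\[
\RB(X,Y\to T)=I(X;T)-\Un(X\backslash Y).
\]
The explicit redundancy of~\cite{lcr} is $I(X';Y)$, where $X'$ has the same
channel from $T$ as $X$ and is conditionally independent of $Y$ given $T$. Both
are additive~\cite{broja,rauh23,lcr}. A system is \emph{linear} if its sources and
target are linear functions of a uniform vector over a finite field.

\begin{theorem}[Subspace representations]\label{thm:three}
(i) Every three-source system has a representation that realizes $\RB$ both by
intersections and by unions.
(ii) Every linear system, with any number of sources, has a representation that
realizes the redundancy $I(X';Y)$ in both ways.
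\end{theorem}

The proof is in Appendix~\ref{app:three}. The pieces are weighted families of
subspaces, and the size is dimension. In the XOR system of~\cite{rauh14}, the
three sources become three lines in a plane. The counterexamples
of~\cite{lcr,lcr26} are linear as well. Ruling out all representations therefore
requires a nonlinear system with at least four sources.

\section{Limitations of Intersections and Unions in Multivariate Systems}
\label{sec:limits}

We begin with a small counterexample to subspace-like representations, and then
treat arbitrary ones.

\subsection{AND/OR Counterexample: When Subspaces Are Not Enough}

In a lattice of sets or of subspaces, any two pieces have an intersection, and
\begin{equation}\label{eq:twoset}
v(x)+v(y)\le v(w)+v(x\wedge y)\qquad\text{whenever }x,y\le w .
\end{equation}
This says that two pieces never have negative synergy. Unlike
inclusion--exclusion for three sets, it holds for three lines in a plane.

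Let $T=(C,D,K)$ consist of three independent uniform strings of $k$ bits. With all
operations taken bitwise, define
\[
P_\wedge=\min(C,D),\qquad P_\vee=\max(C,D),\qquad
(E,F)=\begin{cases}(D,K)&\text{where }C=1,\\ (K,D)&\text{where }C=0,\end{cases}
\]
and define $(E',F')$ in the same way with $C$ and $D$ exchanged. The eleven
sources are $P_\wedge$, $P_\vee$, $C$, $D$, $E$, $E'$, $(C,E)$, $(C,F)$, $(D,E')$,
$(D,F')$, and $(D,K)$.

\begin{theorem}[AND/OR counterexample]\label{thm:andor}
Consider a representation of this system in which any two pieces have a greatest
lower bound and~\eqref{eq:twoset} holds. Then there are independent sources $X,Y$,
with $T$ a relabeling of $(X,Y)$, such that $v(V(X)\wedge V(Y))>0.04\,k$.
\end{theorem}

Property~\ref{prop:iid} thus fails by a fixed fraction of $H(T)=3k$. The proof, in
Appendix~\ref{app:andor}, adapts the derivation of Ingleton's inequality from a
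common information~\cite{hrsv}. The minimum and maximum of two bits are a
classical violation of that inequality~\cite{ms}, and Gutknecht~\cite{gutknecht}
recently used them in a different impossibility theorem for PID.

\subsection{General Four-Source Case: Unavoidable Inconsistency}

One might now give up~\eqref{eq:twoset} and look for a less familiar structure.
Our main theorem shows that, under additivity, there is none.

\begin{theorem}[No additive intersections or unions]\label{thm:main}
Let $\Red$ be any two-source redundancy that satisfies Property~\ref{prop:add}.
\begin{itemize}
\item[(a)] Some four-source system has no representation that realizes $\Red$ by
intersections.
\item[(b)] Some four-source system has no representation that realizes $\Red$ by
unions.
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:three}, four cannot be replaced by three. For the proof, write
\[
X\sqsubseteq Y\quad\text{if}\quad \Red(X,Y\to T)=I(X;T),
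\]
that is, if $X$ has no unique information with respect to $Y$. Call two pairs
$(T',X)$ and $(T'',Y)$ a \emph{splitting} if they are independent of each other and
$T$ is a relabeling of $(T',T'')$. The next lemma, proved in
Appendix~\ref{app:rules}, is the only place where representations are used.

\begin{lemma}[Containment rules]\label{lem:rules}
Suppose that $\Red$ is additive and that (a) or (b) is false.
\begin{itemize}
\item[(i)] The relation $\sqsubseteq$ is transitive, and $X\sqsubseteq Y$ implies
$I(X;T)\le I(Y;T)$.
\item[(ii)] If $I(X;T|Y)=0$, then $X\sqsubseteq Y$.
\item[(iii)] If (a) is false, then for every splitting and every variable $Q$,
\begin{equation}\label{eq:meet}
Q\sqsubseteq(X,T'')\ \text{ and }\ Q\sqsubseteq(T',Y)
\quad\Longrightarrow\quad Q\sqsubseteq(X,Y).
\end{equation}
\item[(iv)] If (b) is false, then for every splitting and every variable $S$,
\begin{equation}\label{eq:join}
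X\sqsubseteq S\ \text{ and }\ Y\sqsubseteq S
\quad\Longrightarrow\quad (X,Y)\sqsubseteq S.
\end{equation}
\end{itemize}
\end{lemma}

We have not assumed that $\Red$ depends only on the source--target marginals.
Hence the fact that $S$ can imitate the channel of $Q$ does not directly give
$Q\sqsubseteq S$. For a weak binary $Q$, two Markov steps close this gap
(Appendix~\ref{app:bridge}).

\begin{lemma}[Two Markov steps]\label{lem:bridge}
Let $Q\in\{\pm1\}$ be conditionally independent of $S$ given $T$, and suppose that
$\E[Q|T]=\E[h(S)|T]$ for a function $h$ with $|h|\le1/6$. Then there is a variable
$M\in\{\pm1\}$, jointly distributed with $(Q,S,T)$, such that
$I(M;T|S)=I(Q;T|M)=0$. Under the hypothesis of Lemma~\ref{lem:rules}, it follows
that $Q\sqsubseteq S$.
\end{lemma}

The counterexamples use a target that factors into independent parts in two
different ways. Let $n=10^8$, and let $T=(T_1,\dots,T_n)$ be uniform on $\Z_n^n$.
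Define $U\in\{0,\dots,n-1\}$ and $Z=(Z_1,\dots,Z_n)$ by
\[
U=\sum_j T_j \bmod n,\qquad Z_j=T_j-s_j(U),\qquad
s_j(u)=\begin{cases}1,&j\le u,\\0,&j>u.\end{cases}
\]
Since $\sum_js_j(u)=u$, the map $T\mapsto(U,Z)$ is a bijection onto
$\{0,\dots,n-1\}\times\{z:\sum_jz_j=0\}$. Hence $U$ and $Z$ are independent and
uniform. Given i.i.d.\ noises $\eta_j\in\Z_n$ that are independent of $T$, put
\begin{equation}\label{eq:noisy}
\tilde T_j=T_j+\eta_j,\qquad \tilde U_j=s_j(U)+\eta_j,
\qquad\text{so that}\qquad \tilde T_j=Z_j+\tilde U_j .
\end{equation}
Write $\tilde T$ and $\tilde U$ for the corresponding vectors. The pair
$(U,\tilde U)$ is independent of $Z$.

\paragraph*{System 1 (intersections).}
Let $\omega=2\pi/n$, and let the noises have distribution
$p(x)=(1+\frac12\cos\omega x)/n$. Let $Q\in\{\pm1\}$ be conditionally independent
of the noises given $T$, with $\E[Q|T]=\frac1{24}\cos\omega U$. Define
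\begin{align*}
D_j&=(T_1,\dots,T_{j-1},\tilde T_j,T_{j+1},\dots,T_n),\\
G_j&=(\tilde T_1,\dots,\tilde T_j,T_{j+1},\dots,T_n),
\end{align*}
so that $G_0=T$ and $G_n=\tilde T$.

\begin{lemma}\label{lem:sys1}
In System 1, each pair $(Q,D_j)$ satisfies the hypothesis of
Lemma~\ref{lem:bridge}, and $I(\tilde U;T)<I(Q;T)$.
\end{lemma}

\paragraph*{System 2 (unions).}
Let $S=(Z,\hat U)$, where $\hat U$ equals $U$ with probability $1/4$ and is erased
otherwise, independently of $T$.

\begin{lemma}\label{lem:sys2}
In System 2, one can choose variables $Q_1,\dots,Q_n\in\{\pm1\}$ and i.i.d.\ noises
$\eta_j$ independent of $T$ with the following properties. Each pair $(Q_j,S)$
satisfies the hypothesis of Lemma~\ref{lem:bridge}, and $I(\tilde U_j;T|Q_j)=0$.
Moreover, $W=\sum_j\tilde T_j \bmod n$ satisfies $I(W,Z;T)>I(S;T)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:systems}. The idea behind
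Lemma~\ref{lem:sys1} is as follows. With $Z$ fixed, raising $U$ by $k$ raises $k$
different coordinates by one each. Separate noisy readings of the coordinates then
gather evidence in proportion to $k$, while a single noisy reading of their sum
gathers evidence in proportion to $k^2$. Every $D_j$ provides such a reading of
the sum.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that (a) is false, and consider System 1. Lemmas~\ref{lem:bridge}
and~\ref{lem:sys1} give $Q\sqsubseteq D_j$ for all $j$, and
Lemma~\ref{lem:rules}(ii) gives $Q\sqsubseteq G_0$. For each $j$, take the
splitting
\begin{equation}\label{eq:split}
\begin{aligned}
T'&=(T_1,\dots,T_{j-1}),& X&=(\tilde T_1,\dots,\tilde T_{j-1}),\\
T''&=(T_j,\dots,T_n),& Y&=(\tilde T_j,T_{j+1},\dots,T_n).
\end{aligned}
\end{equation}
Here $(X,T'')=G_{j-1}$, $(T',Y)=D_j$, and $(X,Y)=G_j$. Induction
with~\eqref{eq:meet} gives $Q\sqsubseteq G_n=\tilde T$.

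We now switch to the other factorization. By~\eqref{eq:noisy}, $\tilde T$ is a
function of $(\tilde U,Z)$, so $Q\sqsubseteq(\tilde U,Z)$. Also $Q\sqsubseteq U$,
because $I(Q;T|U)=0$. Apply~\eqref{eq:meet} with $(T',X)=(U,\tilde U)$, with
$T''=Z$, and with $Y$ constant. This gives $Q\sqsubseteq\tilde U$, and hence
$I(Q;T)\le I(\tilde U;T)$, contradicting Lemma~\ref{lem:sys1}.

Suppose that (b) is false, and consider System 2. Lemmas~\ref{lem:bridge}
and~\ref{lem:sys2} give $\tilde U_j\sqsubseteq Q_j\sqsubseteq S$, and clearly
$Z\sqsubseteq S$. Rule~\eqref{eq:join} for the splitting $(U,\tilde U_j)$, $(Z,Z)$
gives $(\tilde U_j,Z)\sqsubseteq S$. Hence $\tilde T_j\sqsubseteq S$ for every $j$.
Next apply~\eqref{eq:join} inductively, with $T'$, $T''$, and $X$ as
in~\eqref{eq:split} and with $Y=\tilde T_j$. This gives $\tilde T\sqsubseteq S$, and
so $W\sqsubseteq S$. Finally, $W=U+\sum_j\eta_j$, so $(U,W)$ and $(Z,Z)$ form a
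splitting. Therefore $(W,Z)\sqsubseteq S$ and $I(W,Z;T)\le I(S;T)$, contradicting
Lemma~\ref{lem:sys2}.
\end{proof}

Part (a) has a purely numerical form, proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:numeric}
Let a multivariate redundancy satisfy the Williams--Beer axioms, and let its value
on two single sources be an additive two-source redundancy. Then some four-source
system has families $\alpha\subset\alpha'$ and a group $\bC$ with
\begin{align*}
\Red(\alpha\cup\{\bC\}\to T)&=\Red(\alpha\to T),\\
\Red(\alpha'\cup\{\bC\}\to T)&<\Red(\alpha'\to T).
\end{align*}
\end{corollary}

In words, $\bC$ knows everything that the members of $\alpha$ share, yet it misses
something that the members of the larger family $\alpha'$ share. This cannot
happen if a redundancy drops exactly when a nonzero atom is lost. No replacement
of~\eqref{eq:sum} with that feature is therefore possible, even if it is nonlinear
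and depends on the distribution.

\section{Atoms That Can Be Nonnegative in Multivariate Systems}\label{sec:atoms}

We turn to the other option named in~\cite{lcr}, which is to keep only some atoms.
Write $Y\preccurlyeq Y'$ if the channel from $T$ to $Y$ is a garbling of the
channel from $T$ to $Y'$. This is the Blackwell order.

\begin{definition}[Admissible measure]\label{def:adm}
An admissible measure of arity $k$ assigns a number $\Red(Y_1,\dots,Y_l\to T)$ to
every joint distribution with $1\le l\le k$. It is invariant under relabeling,
symmetric in the $Y_i$, additive, and equal to $I(Y_1;T)$ for $l=1$. Moreover, if
$Y\preccurlyeq Y'$, then for every list $\bY$ for which the terms are defined,
\begin{equation}\label{eq:black}
\begin{aligned}
\Red(Y,\bY\to T)&\le\Red(Y',\bY\to T),\\
\Red(Y,Y',\bY\to T)&=\Red(Y,\bY\to T).
\end{aligned}
\end{equation}
\end{definition}

Condition~\eqref{eq:black} is Williams--Beer monotonicity with the Blackwell order
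in place of inclusion, as in~\cite{kol22}. Comparing an argument with a constant
and with $T$ shows that $\Red$ is nonnegative and does not increase when an
argument is added.

Given an antichain $\alpha$, call a subset of $\bS$ \emph{qualified} if it contains
a member of $\alpha$. Let $\bB_1,\dots,\bB_m$ be the maximal unqualified subsets,
where the empty set stands for a constant variable. We have $\beta\prec\alpha$
exactly when $\beta\preceq\alpha$ and some $\bB_i$ is qualified for $\beta$.
Inclusion--exclusion in~\eqref{eq:sum} therefore gives
\begin{equation}\label{eq:mobius}
\Pi(\alpha)=\sum_{J\subseteq\{1,\dots,m\}}(-1)^{|J|}
\Red\bigl(\alpha\cup\{\bB_i:i\in J\}\to T\bigr).
\end{equation}
Thus $\Pi(\alpha)$ is defined for every measure of arity $|\alpha|+m$.

\begin{theorem}[Classification of atoms]\label{thm:atoms}
There is an admissible measure of arity $|\alpha|+m$ with $\Pi(\alpha)\ge0$ on all
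$N$-source systems if and only if
\[
\alpha=\{i_1\}\{i_2\}\cdots\{i_l\}\ \ (l\ge1)\qquad\text{or}\qquad\alpha=\{ij\}.
\]
For every other $\alpha$, there is a single system on which $\Pi(\alpha)<0$ for all
admissible measures of arity at least $|\alpha|+m$.
\end{theorem}

The proof is in Appendix~\ref{app:atoms}. Exactly $2^N-1+\binom N2$ atoms survive.
These are $10$ of the $18$ atoms for three sources, $21$ of $166$ for four, and
$41$ of $7579$ for five. Atoms with $m\ge3$ are excluded by a linear system. Atoms
such as $\{1\}\{23\}$ and $\{12\}\{13\}$ have $m=2$, and they are excluded by
System 1.

\section{Comparison with Earlier Impossibility Results}\label{sec:compare}

Table~\ref{tab:compare} lists the hypotheses of the closest results.

\begin{table}[htbp]
\caption{\label{tab:compare}Hypotheses of impossibility results for multivariate
information decomposition.}
\begin{ruledtabular}
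\begin{tabular}{llll}
Result & Structure & Rule for sizes & Further hypothesis\\ \hline
Refs.~\cite{rauh14,matthias} & antichains & sums of nonnegative atoms
 & (independent) identity\\
Ref.~\cite{gutknecht} & antichains & sums of nonnegative atoms
 & source chain rule\\
Ref.~\cite{lcr} & antichains & total is a fixed function of atoms
 & independent identity\\
Theorem~\ref{thm:andor} & any semilattice & strictly increasing, \eqref{eq:twoset}
 & independent identity\\
Theorem~\ref{thm:main} & any ordered set & strictly increasing & additivity\\
\end{tabular}
\end{ruledtabular}
\end{table}

Theorem~\ref{thm:main} uses four sources and additivity, so it does not formally
contain the three-source results. In exchange, it applies to the structures that
those results leave open. Bertschinger and Rauh~\cite{nolattice} showed that the
Blackwell order is not a lattice. That defect alone could be repaired by adding
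formal intersections or by choosing another order. Theorem~\ref{thm:main} shows
that no such repair carries a strictly increasing size that extends mutual
information and is additive on pairs.

\begin{remark}
Additive multivariate redundancies do exist, the Blackwell redundancy
of~\cite{kol22} among them (see Appendix~\ref{app:atoms}).
Corollary~\ref{cor:numeric} applies to each of them. What fails is their
interpretation as the size of one piece that contains all that the sources share.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Summary of Contributions}

Subspaces realize an additive two-source redundancy for three sources and for
linear systems. From four sources on, no ordered structure with a strictly
increasing size does so on all systems, by intersections or by unions. For
additive measures that respect the Blackwell order, we identified the atoms that
can remain nonnegative.

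\subsection{Structural Origin of the Inconsistency}

The XOR examples show that the same bits can be counted several times. This is a
failure of the distributive law, and subspaces absorb it. The obstruction in
Theorem~\ref{thm:main} is different. For each factorization of the target,
additivity dictates certain intersections and unions. A target can factor in more
than one way, and the dictated answers disagree. The construction was suggested by
Gaussian channels, where a factorization is a choice of axes and the Blackwell
order is the order of positive semidefinite matrices~\cite{kol26}. That order is
known to be far from a lattice~\cite{kadison}.

\subsection{Limitations and Future Work}

Theorem~\ref{thm:main} uses exact additivity and very large alphabets, and we have
not tried to minimize $n$. It does not exclude decompositions for small alphabets
or special model classes. Nor does it exclude those in which the redundancy of two
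sources changes when other sources are added. Theorem~\ref{thm:atoms} assumes
Blackwell monotonicity, and our measure with nonnegative pairwise synergies has
arity three. We do not show that it extends to all arities.

\appendix

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

We use the following facts from~\cite{broja}. The function $\RB$ is symmetric and
nonnegative. We have $0\le\Un(X\backslash Y)\le I(X;T|Y)$, and
$\Un(X\backslash Y)=0$ if and only if $X\preccurlyeq Y$. We also use the triangle
inequality~\cite{rauh19}
\begin{equation}\label{eq:tri}
\Un(Q\backslash Y)\le\Un(Q\backslash X)+\Un(X\backslash Y).
\end{equation}
To see it, glue the two optimal distributions so that $Q$ and $Y$ are independent
given $(X,T)$. Then
$I(Q;T|Y)\le I(X;T|Y)+I(Q;T|X,Y)\le I(X;T|Y)+I(Q;T|X)$.

\begin{proof}[Proof of (i)]
The construction follows the description of three-variable entropy vectors by
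subspaces~\cite{hrsv}. For $\{i,j,k\}=\{1,2,3\}$, put $I_i=I(S_i;T)$,
$r_{ij}=\RB(S_i,S_j\to T)$, and
\[
c=\min\{r_{12},r_{13},r_{23}\},\qquad e_i=I_i-r_{ij}-r_{ik}+c,\qquad e=\min_ie_i .
\]
Then $e_i\ge0$. If $c=r_{jk}$, this is~\eqref{eq:tri} for $(S_j,S_i,S_k)$.
Otherwise it follows from $r_{ij},r_{ik}\le I_i$.

Place half-open intervals side by side. Over each one take a vector space and
three subspaces $V_1,V_2,V_3$, as follows.
\begin{itemize}
\item Length $c$: a line, equal to all three $V_i$.
\item Length $r_{ij}-c$, for each pair: a line, equal to $V_i$ and $V_j$, with
$V_k=0$.
\item Length $e_i-e$, for each $i$: a line, equal to $V_i$, with $V_j=V_k=0$.
\item Length $e$: a plane, in which $V_1,V_2,V_3$ are distinct lines.
\end{itemize}
A piece is a right-continuous step function that picks a subspace at each point.
Pieces are ordered pointwise, and $v$ is the integral of the dimension, which is
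strictly increasing. Then $v(V_i)=I_i$, $v(V_i\wedge V_j)=r_{ij}$, and
\[
v(V_i\vee V_j)=I_i+I_j-r_{ij}\le I(S_i,S_j;T).
\]
If $e_k=e$, then $V_i\vee V_j$ is the whole space, whose size is therefore at most
$I(\bS;T)$. Add an interval carrying a line with all $V_i=0$, so that the whole
space has size exactly $I(\bS;T)$. Let $V(\bS)$ be the whole space and let
$V(S_i)=V_i$. Let $V(\{S_i,S_j\})$ be the whole space to the left of a threshold
and $V_i\vee V_j$ from there on. Its size varies continuously with the threshold,
so it can be made equal to $I(S_i,S_j;T)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let the field have $q$ elements, and identify each variable with the space of
linear forms that it determines. Let $\cL$ be the lattice of subspaces of $T$, let
$v=\log q\cdot\dim$, and let $V(\bA)=\bA\cap T$. Then $v(V(\bA))=I(\bA;T)$. Each
$S_i$ is a relabeling of $V(S_i)$ together with noise independent of $T$. Hence
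$I(S_i';S_j)=I(V(S_i);V(S_j))=v(V(S_i)\cap V(S_j))$. The claim for unions is the
dimension formula for a sum of two subspaces.
\end{proof}

\section{Proof of Theorem~\ref{thm:andor}}\label{app:andor}

\begin{proof}
We denote the piece of a source by the source itself. By~\eqref{eq:markov}, a
function of a source lies below it. The triples $(C,E,F)$ and $(D,E',F')$ are
relabelings of $T$ with independent components. Hence each of the pairs
\[
E,\ (C,F);\qquad E',\ (D,F');\qquad C,\ (D,K)
\]
is independent and determines $T$. Let $\delta$ be the largest size of their three
intersections.

Put $y=(C,E)\wedge(C,F)$ and $z=P_\wedge\wedge P_\vee$. Both $y$ and $E$ lie below
$(C,E)$, so~\eqref{eq:twoset} gives
\[
v(y)\le 2k-k+v(y\wedge E)\le k+\delta .
\]
Since $P_\wedge=\min(C,E)$ and $P_\vee=\max(C,F)$, we have $z\le y$. Also $C\le y$,
and therefore
\[
v(z\wedge C)\ge v(z)+k-v(y)\ge v(z)-\delta .
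\]
By symmetry, $v(z\wedge D)\ge v(z)-\delta$. Both of these pieces lie below $z$, so
\[
v(z)-2\delta\le v(z\wedge C\wedge D)\le v\bigl(C\wedge(D,K)\bigr)\le\delta .
\]
Finally, \eqref{eq:twoset} with $w=V(\{P_\wedge,P_\vee\})$ gives
\[
v(z)\ge H(P_\wedge)+H(P_\vee)-H(P_\wedge,P_\vee)
=\bigl(\tfrac52-\tfrac32\log3\bigr)k>0.12\,k .
\]
Hence $\delta>0.04\,k$.
\end{proof}

\section{Proof of Lemma~\ref{lem:rules}}\label{app:rules}

\begin{proof}
Any four or fewer variables can be made the sources of a four-source system by
adding constants. By hypothesis, every such system has a representation that
realizes $\Red$ in the relevant sense. In particular, $\Red$ is symmetric.

In such a representation, $X\sqsubseteq Y$ if and only if $V(X)\le V(Y)$. For
intersections, $X\sqsubseteq Y$ says that $V(X)\wedge V(Y)$ has the size of $V(X)$.
Since $v$ is strictly increasing, this means that it equals $V(X)$. For unions,
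$X\sqsubseteq Y$ says in the same way that $V(X)\vee V(Y)=V(Y)$. Part (i) follows,
and part (ii) follows from~\eqref{eq:markov}. Both parts hold for every target.

For (iii), additivity and part (ii) for the targets $T'$ and $T''$ give
\begin{align}
\Red\bigl((X,T''),(T',Y)\to T\bigr)
&=\Red(X,T'\to T')+\Red(T'',Y\to T'')\nonumber\\
&=I(X;T')+I(Y;T'')=I(X,Y;T).\label{eq:cross}
\end{align}
Represent the system with the four sources $(X,T'')$, $(T',Y)$, $(X,Y)$, and $Q$.
Let $w$ be the intersection of the first two pieces. By independence, $(X,Y)$ is
conditionally independent of $T$ given either of the first two sources, so its
piece lies below $w$. By~\eqref{eq:cross} it has the same size as $w$, so it
equals $w$. The hypothesis on $Q$ gives $V(Q)\le w$, and hence $Q\sqsubseteq(X,Y)$.

For (iv), let $0$ denote a constant. Additivity and part (ii) give
\[
\Red(X,Y\to T)=\Red(X,0\to T')+\Red(0,Y\to T'')=0 .
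\]
Represent the system with the four sources $X$, $Y$, $(X,Y)$, and $S$. The union
$V(X)\vee V(Y)$ has size $I(X;T)+I(Y;T)=I(X,Y;T)$. It lies below the piece of
$(X,Y)$, so it equals that piece. The hypothesis on $S$ gives
$V(X)\vee V(Y)\le V(S)$, and hence $(X,Y)\sqsubseteq S$.
\end{proof}

\section{Proof of Lemma~\ref{lem:bridge}}\label{app:bridge}

\begin{proof}
Put $\theta=\E[Q|T]$, so that $|\theta|\le1/6$. Define $M\in\{\pm1\}$ by
\[
\E[M|Q,S,T]=3h(S)+\lambda\,(Q-\theta),\qquad
\lambda=\frac{1-9\theta^2}{3(1-\theta^2)}\in\Bigl[0,\frac13\Bigr].
\]
The right-hand side has absolute value at most $\frac12+\frac13\cdot\frac76<1$, so
$M$ is well defined. Since $\E[Q|S,T]=\theta$, we have $\E[M|S,T]=3h(S)$. Thus
$I(M;T|S)=0$. Furthermore,
\[
\E[M|T]=3\theta,\qquad \E[MQ|T]=3\theta^2+\lambda(1-\theta^2)=\tfrac13 .
\]
For $a,b\in\{\pm1\}$, it follows that
\[
\Pr(M=a,Q=b\,|\,T)=\frac{1+3\theta a+\theta b+ab/3}{4}
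=\frac{1+3\theta a}{2}\cdot\frac{1+ab/3}{2}.
\]
The last factor is the distribution of $Q$ given $(M,T)$, and it does not depend
on $T$. Thus $I(Q;T|M)=0$. Under the hypothesis of Lemma~\ref{lem:rules}, we
obtain $Q\sqsubseteq M\sqsubseteq S$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:sys1} and~\ref{lem:sys2}}\label{app:systems}

In this appendix, information is measured in nats.

\begin{proof}[Proof of Lemma~\ref{lem:sys1}]
The entries of $D_j$ sum to $U+\eta_j$ modulo $n$. Hence
$h=\frac16\cos\omega(U+\eta_j)$ is a function of $D_j$. Since
$\E e^{i\omega\eta_j}=1/4$, we have $\E[h|T]=\frac1{24}\cos\omega U=\E[Q|T]$.
Conditional independence holds by construction.

The variable $Q$ is uniform, so Pinsker's inequality gives
\[
I(Q;T)\ge\tfrac12\,\E\bigl[(\tfrac1{24}\cos\omega U)^2\bigr]=\frac1{2304}.
\]
Let $p_1(x)=p(x-1)$. Since $|p_1(x)-p(x)|\le\omega/(2n)$ and $p(x)\ge1/(2n)$,
\[
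D_{\mathrm{KL}}(p_1\|p)\le\sum_x\frac{(p_1(x)-p(x))^2}{p(x)}\le\frac{\omega^2}2 .
\]
Given $T$, the $\tilde U_j$ are independent, and each has distribution $p$ or
$p_1$. Therefore
\[
I(\tilde U;T)\le\E\,D_{\mathrm{KL}}\bigl(P_{\tilde U|T}\,\|\,p^{\otimes n}\bigr)
\le\frac{n\omega^2}2=\frac{2\pi^2}n<\frac1{2304}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sys2}]
Put $b=1/24$ and $r=(1-b)/(1+b)=23/25$. Given $T$, let $Q_1,\dots,Q_n$ be
independent of each other and of $S$, with $\E[Q_j|T]=b\,(2s_j(U)-1)$. Let
$h(S)=(2s_j(\hat U)-1)/6$ if $\hat U$ is not erased, and $h(S)=0$ otherwise. Then
$\E[h(S)|T]=\E[Q_j|T]$, as Lemma~\ref{lem:bridge} requires.

Let $\gamma$ be a random integer with $\Pr(\gamma=g)$ proportional to $r^{|g|}$.
Its variance is $2r/(1-r)^2=287.5$. Let $p_0$ and $p_1$ be the distributions of
$\gamma$ and $\gamma+1$ modulo $n$. Then $r\le p_1/p_0\le1/r$, so
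\[
\nu_{+1}=\frac{(1+b)p_1-(1-b)p_0}{2b},\qquad
\nu_{-1}=\frac{(1+b)p_0-(1-b)p_1}{2b}
\]
are probability distributions. They satisfy
\[
\tfrac{1+b}2\,\nu_{+1}+\tfrac{1-b}2\,\nu_{-1}=p_1,\qquad
\tfrac{1-b}2\,\nu_{+1}+\tfrac{1+b}2\,\nu_{-1}=p_0 .
\]
Draw each $\tilde U_j$ from $\nu_{Q_j}$ with fresh randomness, so that
$I(\tilde U_j;T|Q_j)=0$. Given $T$, the $\tilde U_j$ are independent with
distributions $p_{s_j(U)}$. Hence the noises $\eta_j=\tilde U_j-s_j(U)$ are i.i.d.\
with distribution $p_0$ and are independent of $T$.

An integer variable of variance $\sigma^2$ has entropy at most
$\frac12\ln(2\pi e(\sigma^2+\frac1{12}))$, as one sees by adding uniform noise on
$[0,1]$ and comparing with a Gaussian. Apply this to a sum of $n$ independent
copies of $\gamma$, and reduce modulo $n$. We obtain
$H(\sum_j\eta_j)\le\frac12\ln(5000\,n)$. Since $W=U+\sum_j\eta_j$,
\[
I(W,Z;T)\ge H(Z)+\tfrac12\ln(n/5000),\qquad I(S;T)=H(Z)+\tfrac14\ln n .
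\]
The first quantity is larger, because $n>5000^2$.
\end{proof}

\section{Proof of Corollary~\ref{cor:numeric}}\label{app:cor}

\begin{proof}
Suppose that the conclusion fails, and fix any four-source system. Write
$R(\alpha)=\Red(\alpha\to T)$ and
$\bar\alpha=\{\bC:R(\alpha\cup\{\bC\})=R(\alpha)\}$. Then
$\alpha\subseteq\bar\alpha$, and by assumption $\alpha\subseteq\alpha'$ implies
$\bar\alpha\subseteq\overline{\alpha'}$. Adding the members of $\bar\alpha$ to
$\alpha$ one at a time shows that $R(\bar\alpha)=R(\alpha)$. If $\bC$ lies in the
closure of $\bar\alpha$, then
\[
R(\alpha)\ge R(\alpha\cup\{\bC\})\ge R(\bar\alpha\cup\{\bC\})=R(\alpha),
\]
so $\bC\in\bar\alpha$. Thus $\alpha\mapsto\bar\alpha$ is a closure operator.

Let $\cL$ consist of the closed families, ordered by reverse inclusion, and let
$v=R$. Adding a new group to a closed family lowers $R$, so $v$ is strictly
increasing. Put $V(\bA)=\overline{\{\bA\}}$. If $\bA\subseteq\bB$, then
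$\bB\in V(\bA)$, and so $V(\bA)\le V(\bB)$. The greatest lower bound of $V(\bA)$ and
$V(\bB)$ is $\overline{\{\bA,\bB\}}$, which has size $R(\{\bA,\bB\})$. Every
four-source system therefore has a representation that realizes the two-source
redundancy by intersections. This contradicts Theorem~\ref{thm:main}(a).
\end{proof}

\section{Proof of Theorem~\ref{thm:atoms}}\label{app:atoms}

We omit the target from the notation. Observe that $m=1$ exactly when $\alpha$
consists of single sources. If $m=2$, with maximal unqualified sets $\bB$ and
$\bC$, then $\alpha$ consists of the single sources outside $\bB\cup\bC$ and the
pairs with one source in $\bB\setminus\bC$ and one in $\bC\setminus\bB$. In this
case $|\alpha|=1$ exactly when $\alpha=\{ij\}$.

\textbf{Step 1:} Measures for the listed atoms.
For $\lambda\in\{1,\infty\}$, with the convention $\infty\cdot0=0$, define
\[
R_\lambda(Y_1,\dots,Y_l)=\sup_Q\Bigl[I(Q;T)-\lambda\sum_{i}\Un(Q\backslash Y_i)\Bigr],
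\]
where $Q$ ranges over finite channels from $T$. Here $R_\infty$ is the Blackwell
redundancy~\cite{kol22}; a different relaxation of it appears in~\cite{kol24}. Both
functions are symmetric and equal $I(Y_1;T)$ for $l=1$. By~\eqref{eq:tri}, both
satisfy the inequality in~\eqref{eq:black}.

Additivity follows from a chain-rule argument like that of~\cite{rauh23}. Let
$(\bY,T)$ and $(\bar\bY,\bar T)$ be independent systems. Product channels and
product couplings show that $R_\lambda$ is superadditive. Conversely, let $Q$ be a
channel from $(T,\bar T)$. Regard $Q$ as a channel from $T$, and $(Q,T)$ as a
channel from $\bar T$. Then $I(Q;T,\bar T)=I(Q;T)+I(Q,T;\bar T)$. For every coupling
of $Q$ with $(Y_i,\bar Y_i)$, independence gives
\begin{align*}
I(Q;T,\bar T|Y_i,\bar Y_i)&=I(Q,\bar Y_i;T|Y_i)+I(Q,T,Y_i;\bar T|\bar Y_i)\\
&\ge I(Q;T|Y_i)+I(Q,T;\bar T|\bar Y_i).
\end{align*}
Each penalty in the product system is thus at least the sum of the two
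corresponding penalties. Hence $R_\lambda$ is subadditive.

The function $R_\infty$ satisfies the equality in~\eqref{eq:black}, because a
garbling of $Y$ is also a garbling of $Y'$. It is therefore admissible in every
arity. If $m=1$, then~\eqref{eq:mobius} is the decrease caused by adding one
argument, which is nonnegative.

For $R_1$, the symmetry of $\RB$ and~\eqref{eq:tri} give
\begin{align*}
I(Q;T)-\Un(Q\backslash Y_1)-\Un(Q\backslash Y_2)
&=I(Y_1;T)-\Un(Y_1\backslash Q)-\Un(Q\backslash Y_2)\\
&\le\RB(Y_1,Y_2),
\end{align*}
with equality at $Q=Y_1$. Hence $R_1=\RB$ for two arguments. For three arguments,
the choice $Q=Y_1$ and the nonnegativity of the penalties give
\begin{equation}\label{eq:bonf}
R_1(Y_1,Y_2)+R_1(Y_1,Y_3)-I(Y_1;T)\le R_1(Y_1,Y_2,Y_3)\le R_1(Y_1,Y_3).
\end{equation}
If $Y_1\preccurlyeq Y_2$, then $R_1(Y_1,Y_2)=I(Y_1;T)$ and the two bounds coincide.
So $R_1$ is admissible of arity three. For $\alpha=\{ij\}$, the left inequality
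in~\eqref{eq:bonf}, applied to $(S_i,S_j)$, $\bB$, and $\bC$, says that
$\Pi(\alpha)\ge0$.

\textbf{Step 2:} Prescribing what each group knows.
We use secret sharing, in the spirit of~\cite{rauh17}. Suppose that a variable
$Y_\bA$ is given for every group, and that $Y_\bA$ is a function of $Y_{\bA'}$
whenever $\bA\subseteq\bA'$. Encode each $Y_\bA$ in a finite cyclic group. Using
fresh randomness, split it into $|\bA|$ shares that are uniform subject to summing
to $Y_\bA$, and give one share to each member of $\bA$. Let $S_i$ be the list of
shares that it receives.

The group $\bA$ then determines $Y_\bA$. Conversely, its shares can be simulated
from $Y_\bA$, since incomplete sets of shares are independent uniform noise. Hence
$\bA$ is Blackwell equivalent to $Y_\bA$. By~\eqref{eq:black}, we may replace $\bA$
by $Y_\bA$ in~\eqref{eq:mobius}.

\textbf{Step 3:} The case $m\ge3$.
Let $q\ge m$ be prime, and let $T=(t_1,t_2)$ be uniform on $\Z_q^2$. Assign $T$ to
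the qualified groups, $t_1+it_2$ to $\bB_i$, and a constant to all other groups.
In~\eqref{eq:mobius}, the redundancy for $J=\emptyset$ is $2\log q$, and each
redundancy with $|J|=1$ is $\log q$. Any two of the forms $t_1+it_2$ are
independent and determine $T$, so their redundancy is zero by additivity. All
terms with $|J|\ge2$ therefore vanish, and $\Pi(\alpha)=(2-m)\log q<0$.

\textbf{Step 4:} The case $m=2$ and $|\alpha|\ge2$.
After possibly exchanging $\bB$ and $\bC$, some $\bA_1\in\alpha$ does not contain
$\bC$. Indeed, if there is a source outside $\bB\cup\bC$, it can serve as $\bA_1$.
Otherwise we may assume $|\bC\setminus\bB|\ge2$, and then any member of $\alpha$
will do.

Fix $j\in\{1,\dots,n\}$ and take the variables of System 1. Draw
$Q^{(j)}\in\{\pm1\}$ with fresh randomness and with mean $h(D_j)$, where $h$ is the
function in the proof of Lemma~\ref{lem:sys1}. It has the same channel from $T$ as
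$Q$. Put
\[
X_1=(G_{j-1},G_j),\qquad X_2=(D_j,G_j,Q^{(j)}).
\]
Then $X_1$ is Blackwell equivalent to $G_{j-1}$, and $X_2$ to $D_j$. Assign $G_j$
to $\bB$, $Q^{(j)}$ to $\bC$, and a constant to the other unqualified groups.
Assign $X_1$ to $\bA_1$, $X_2$ to the other members of $\alpha$, and $(X_1,X_2)$ to
the remaining qualified groups. Since $\bC\not\subseteq\bA_1$, this assignment
meets the condition of Step 2.

Let $\Pi_j(\alpha)$ be the atom of the resulting system.
Equations~\eqref{eq:mobius} and~\eqref{eq:black} give
\[
\Pi_j(\alpha)=\Red(G_{j-1},D_j)-I(G_j;T)-\Red(G_{j-1},Q)+\Red(G_j,Q).
\]
The calculation~\eqref{eq:cross} is valid for admissible measures. Applied to the
splitting~\eqref{eq:split}, it shows that the first two terms cancel. The remaining
terms telescope:
\[
\sum_{j=1}^n\Pi_j(\alpha)=\Red(\tilde T,Q)-I(Q;T).
\]
Now $\tilde T\preccurlyeq(\tilde U,Z)$ and $Q\preccurlyeq U$. By~\eqref{eq:black}
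and~\eqref{eq:cross},
\[
\Red(\tilde T,Q)\le\Red\bigl((\tilde U,Z),U\bigr)=I(\tilde U;T).
\]
Lemma~\ref{lem:sys1} therefore gives $\sum_j\Pi_j(\alpha)<0$. By additivity, this
sum is the atom $\Pi(\alpha)$ of the independent product of the $n$ systems. That
product does not depend on the measure, which completes the proof. \qed

\end{document}
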